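\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\ii{{\mathrm i}}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\diag{\operatorname{diag}}

\title{Eigenvalues of Products of Cauchy--Lorentz Matrices\\ by the Gram--Schmidt Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof that the eigenvalues of a product of $n$ independent complex Cauchy--Lorentz matrices form a determinantal point process whose weight is a Meijer $G$-function. The factors have sizes $N_i\times N_{i+1}$, with $N_1$ the smallest dimension, and densities proportional to arbitrary integrable powers of $\det(1+XX^*)$. If the product is not square, we take its leading square block. The proof reads the eigenvalue density off the Gram--Schmidt lengths of the columns, which are distributed as products of independent scalar variables. It uses neither the generalized Schur decomposition nor the spherical transform.
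\end{abstract}

\section{Introduction}

Few non-Hermitian random matrices have an explicit joint eigenvalue density. The first example was the Gaussian ensemble of Ginibre \cite{gi}. Another is the Cauchy--Lorentz, or spherical, ensemble, solved by Krishnapur \cite{kr}. Products of random matrices have been studied since Furstenberg and Kesten \cite{fk}, and Akemann and Burda \cite{ab} found that a product of any number of Ginibre matrices remains exactly solvable. Bouali \cite{bo} stated the corresponding theorem for rectangular Cauchy--Lorentz factors, taking the form of the joint density from earlier work.

Two methods are available for deriving such a density. The first triangularizes all the factors at once by the generalized Schur decomposition \cite{ab,arrs,ik}. One reduces the rectangular factors to square ones, computes a Jacobian involving $n$ unitary matrices, and integrates out the triangular part of each factor. The second, due to Kieburg and K\"osters \cite{kk1,kk2}, treats square factors through their singular values. It rests on the spherical transform, its uniqueness theorem and the Gelfand--Naimark formula.

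In this work we follow only $N=N_1$ numbers through the product: the distance from each of the first $N$ columns to the span of the preceding ones. For one Cauchy--Lorentz matrix these lengths are independent. For a product they multiply in law, whether or not the factors are square. Finally, their law determines the eigenvalue density. This last step concerns a single square matrix, and needs only Gaussian elimination and one triangular Jacobian.

Each step has antecedents. Integration column by column goes back to Hua \cite{hua}. The multiplicativity of the lengths is Newman's device for computing Lyapunov exponents \cite{ne}; see also \cite{re}. The link between lengths and eigenvalues is a probabilistic form of Harish-Chandra's integral over triangular matrices, and a related formula on the flag manifold is due to Dedieu and Shub \cite{ds}. The closest work is \cite{kk1,kk2}: the same triangular integral is central there, and our ``matrices with a weight'' are a counterpart of their ensembles of derivative type (compare \cite[Section 5]{kk2}). Our contribution is the direct proof, in which singular values and harmonic analysis play no part.

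In Section 2 we state the theorem and derive the joint density. We also explain a necessary correction to the hypothesis printed in \cite{bo}. In Section 3 we identify the weight, and in Section 4 the kernel, which completes the proof. Section 5 is a supplement. For fixed $n$ and the weight of \cite{bo}, it gives the large-$N$ limits of the kernel in the bulk and at the origin.

\section{Density of eigenvalues}

Let $N=N_1$ and $N_i=N+\nu_i$, with integers $\nu_i\ge0$ for $i=1,\dots,n+1$. Let $X_1,\dots,X_n$ be independent complex random matrices, where $X_i$ has size $N_i\times N_{i+1}$ and density proportional to
\begin{equation}\label{model}
\det(1+X_iX_i^*)^{-(N_i+N_{i+1}+\mu_i)},\qquad \mu_i>-1 .
\end{equation}
Let $Y$ consist of the first $N$ columns of $X_1\cdots X_n$. If $N_{n+1}=N$, this is the product itself. Otherwise the eigenvalues of $Y$ are the non-zero eigenvalues of the product completed to a square by rows of zeros.

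The density of a product of independent complex variables with densities $w$ and $w'$ is
$$(w\star w')(z)=\int_\C w(z/x)\,w'(x)\,\frac{d^2x}{|x|^2}.$$
We use this notation for unnormalized functions too. Clearly
\begin{equation}\label{tilt}
(|z|^{2k}w)\star(|z|^{2k}w')=|z|^{2k}(w\star w').
\end{equation}
Put
$$w_i(z)=\frac{|z|^{2\nu_i}}{(1+|z|^2)^{N_i+\mu_i+1}},\qquad
\omega=w_1\star\dots\star w_n,\qquad h_k=\int_\C|z|^{2k}\omega(z)\,d^2z .$$

\begin{theorem}\label{main}
Under these assumptions, the eigenvalues of $Y$, listed in uniformly random order, have the density
\begin{equation}\label{jpdf}
\mathcal P(z_1,\dots,z_N)=\frac1{N!\,h_0\cdots h_{N-1}}\prod_{j=1}^N\omega(z_j)\prod_{i<j}|z_i-z_j|^2 .
\end{equation}
For $z\neq0$ the weight is
\begin{equation}\label{meijer}
\omega(z)=\frac{\pi^{n-1}}{\prod_{i=1}^n\Gamma(N_i+\mu_i+1)}\,
G^{n,n}_{n,n}\Big(\begin{matrix}-N-\mu_1,\dots,-N-\mu_n\\ \nu_1,\dots,\nu_n\end{matrix}\,\Big|\,|z|^2\Big).
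\end{equation}
The eigenvalues form a determinantal point process with kernel
\begin{equation}\label{kernel}
K(z,z')=\sqrt{\omega(z)\omega(z')}\,\sum_{k=0}^{N-1}\frac{(z\overline{z'})^k}{h_k}.
\end{equation}
\end{theorem}

The weight and kernel of \cite{bo} are those with $\mu_1=\dots=\mu_n=0$; see Remark \ref{rem}.

For a matrix $X$ with at least $N$ rows and columns, let $r_j(X)$ be the distance from its $j$th column to the span of the preceding ones. These lengths are the diagonal entries of $R$ in the decomposition $X=QR$. Let $w\ge0$ be a radial function on $\C$. We say that a random matrix $X$ \emph{has weight $w$} if $r_1(X),\dots,r_N(X)$ are independent, and $r_j(X)$ is distributed as the modulus of a complex variable with density proportional to $|z|^{2(N-j)}w(z)$.

\begin{lemma}\label{one}
Let $p,q\ge N$. The function $\det(1+XX^*)^{-(p+q+\mu)}$ on $p\times q$ matrices is integrable if and only if $\mu>-1$. A matrix with density proportional to it has weight $|z|^{2(p-N)}(1+|z|^2)^{-(p+\mu+1)}$.
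\end{lemma}

\begin{proof}
Let $x_1,\dots,x_q$ be the columns of $X$, and put
$$B_j=1+\sum_{k<j}x_kx_k^*,\qquad y_j=B_j^{-1/2}x_j .$$
Then $\det B_{j+1}=(1+|y_j|^2)\det B_j$, and $dx_j=\det B_j\,dy_j$ when the preceding columns are fixed. Therefore
$$\det(1+XX^*)^{-(p+q+\mu)}\,dX=\prod_{j=1}^q(1+|y_j|^2)^{-(p+j+\mu)}\,dy_j .$$
This gives the integrability condition, and shows that the $y_j\in\C^p$ are independent and unitarily invariant.

Fix $j\le N$ and condition on $y_1,\dots,y_{j-1}$. These vectors determine $r_1,\dots,r_{j-1}$ and the space $V=\{x_1,\dots,x_{j-1}\}^\perp$, whose dimension is almost surely $p-j+1$. The Hermitian matrix $B_j$ is the identity on $V$. So $x_j$ and $y_j$ have the same projection $\eta$ on $V$, and $r_j=|\eta|$. Integrating out the other $j-1$ coordinates of $y_j$ shows, by scaling, that $\eta$ has density proportional to $(1+|\eta|^2)^{-(p+\mu+1)}$. Hence $r_j$ has conditional density proportional to $r^{2(p-j)+1}(1+r^2)^{-(p+\mu+1)}$. This is the required law, and it does not depend on the conditioning.
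\end{proof}

\begin{lemma}\label{two}
Let $X$ and $M$ be independent, of sizes $p\times q$ and $q\times N$, with weights $w$ and $w'$. If $XQ$ has the law of $X$ for every unitary $Q$, then $XM$ has weight $w\star w'$.
\end{lemma}

\begin{proof}
Write $M=Q\binom R0$, with $Q$ unitary and $R$ upper triangular with diagonal entries $r_j(M)$. Then $XM$ is the matrix of the first $N$ columns of $XQ$, multiplied on the right by $R$. Hence
$$r_j(XM)=r_j(XQ)\,r_j(M),\qquad j=1,\dots,N.$$
Given $M$, the matrix $XQ$ has the law of $X$. Now apply \eqref{tilt} with $k=N-j$.
\end{proof}

\begin{lemma}\label{three}
Let $A$ be an $N\times N$ random matrix with weight $w$. Suppose that its law has a density and is invariant under left and right multiplication by unitary matrices. Then its eigenvalues have density proportional to $\prod_jw(z_j)\prod_{i<j}|z_i-z_j|^2$.
\end{lemma}

\begin{proof}
By averaging, we may take the density $f$ of $A$ to be invariant at every point. For $z\in\C^N$, let $H(z)$ be the integral of $f$ over the upper triangular matrices with diagonal $z$. Multiplying by diagonal unitary matrices shows that $H$ depends only on the $|z_j|$. We express the laws of both the lengths and the eigenvalues through $H$, by substituting
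$$A=LTL^{-\eps},\qquad \eps=0\ \text{or}\ 1,$$
where $T$ is upper triangular and $L$ is lower triangular with unit diagonal.

\emph{Almost every $A$ has $(N!)^\eps$ such representations.} For $\eps=0$ this is Gaussian elimination. For $\eps=1$, we may assume the eigenvalues distinct. Order them, and let $P$ be a corresponding matrix of eigenvectors. Then $L^{-1}AL$ is upper triangular with this diagonal exactly when $L^{-1}P$ is upper triangular. So each ordering gives exactly one $L$, provided that no minor of $P$ vanishes. This proviso holds for $GAG^{-1}$ for almost every $G$, hence for almost every $A$ by Fubini's theorem.

\emph{The Jacobian.} With the strictly lower triangular matrix $W=L^{-1}dL$, we have
$$L^{-1}(dA)L^{\eps}=dT+WT-\eps TW .$$
Multiplications by $L^{\pm1}$ are unipotent and do not affect the Jacobian. The term $dT$ fills the upper triangle. For $i>j$, the $(i,j)$ entry of the right side is $(T_{jj}-\eps T_{ii})W_{ij}$ plus multiples of entries of $W$ farther from the diagonal. The differential is thus complex linear and triangular, and the real Jacobian is $D_\eps(\diag T)$, where
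$$D_\eps(z)=\prod_{j<i}|z_j-\eps z_i|^2 .$$

\emph{Removing $L$.} Write $L=QR$ by Gram--Schmidt, and let $z$ be the diagonal of the upper triangular matrix $S=RTR^{-\eps}$. Then $A=QSQ^{-\eps}$, so $f(A)=f(S)$. For $\eps=0$ we have $r_j(A)=|z_j|$, and for $\eps=1$ the $z_j$ are the eigenvalues of $A$. For fixed $L$, the map $T\mapsto S$ is a linear bijection with $z_j=R_{jj}^{1-\eps}T_{jj}$. So $D_\eps(\diag T)\,dT$ equals $D_\eps(z)\,dS$ times a function of $L$ alone. Integrating out $L$ and the off-diagonal entries of $S$ gives
\begin{align*}
\E F\big(r_1(A),\dots,r_N(A)\big)&=c_0\int_{\C^N}F(|z_1|,\dots,|z_N|)\,H(z)\prod_j|z_j|^{2(N-j)}\,dz,\\
\E F(\text{eigenvalues of }A)&=c_1\int_{\C^N}F(z)\,H(z)\prod_{i<j}|z_i-z_j|^2\,dz .
\end{align*}
Here $F\ge0$ is measurable, and symmetric in the second line. Taking $F=1$ shows that $c_0$ and $c_1$ are positive and finite.

Since $A$ has weight $w$, the first line says that $H(z)$ is almost everywhere a constant multiple of $\prod_jw(z_j)$. The second line then gives the lemma.
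\end{proof}

\begin{proof}[Proof of \eqref{jpdf}, up to the constant]
By Lemma \ref{one}, $X_i$ has weight $w_i$. Start from the first $N$ columns of $X_n$ and apply Lemma \ref{two} repeatedly: $Y$ has weight $\omega$. Its law inherits left and right unitary invariance from $X_1$ and $X_n$. It has a density, because $Y=X_1M$ with $M$ independent of $X_1$ and almost surely of rank $N$, so that the linear map $X\mapsto XM$ is onto. Lemma \ref{three} now applies.
\end{proof}

\begin{remark}\label{rem}
The exponent printed in \cite{bo} is $N_i+1$, that is, $\mu_i=1-N_{i+1}$. By Lemma \ref{one} this defines a probability law only if $N_{i+1}=1$. The weight stated in \cite{bo} belongs to the exponent $N_i+N_{i+1}$. Theorem \ref{main} covers this exponent and every other integrable one, and it does not need the ordering $N_2\le\dots\le N_{n+1}$ assumed there.

Like the body of \cite{bo}, we define the ensemble by a matrix density. The abstract of \cite{bo} speaks of independent entries, but then \eqref{jpdf} fails already for $n=1$, $N=2$. Indeed, if $a,b,c,d$ are independent with density $\pi^{-1}(1+|x|^2)^{-2}$, then $\mathbb P(|ad-bc|>t)\ge\frac12\mathbb P(|ad|>t)\sim t^{-2}\log t$. Under \eqref{jpdf} with $\mu_1=0$, Lemma \ref{one} gives $\mathbb P(|z_1z_2|>t)=\mathbb P(r_1r_2>t)=O(t^{-2})$.
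\end{remark}

\section{Integral expression of the weight}

The Mellin transform turns $\star$ into a product. For $0<\re s<N+1+\min_i\mu_i$, the beta integral therefore gives
\begin{equation}\label{mellin}
\int_\C|z|^{2s-2}\omega(z)\,d^2z=\pi^n\prod_{i=1}^n\frac{\Gamma(\nu_i+s)\,\Gamma(N+\mu_i+1-s)}{\Gamma(N_i+\mu_i+1)} .
\end{equation}
The left side is $\pi\int_0^\infty t^{s-1}\omega(\sqrt t)\,dt$, and the right side is integrable along $\re s=1$. Moreover $\omega$ is continuous on $\C\setminus\{0\}$: by \eqref{tilt}, $|z|^2\omega$ is the convolution of the functions $|z|^2w_i$, which are bounded, continuous and integrable for $d^2z/|z|^2$. Mellin inversion yields, for $z\ne0$,
\begin{equation}\label{barnes}
\omega(z)=\frac{\pi^{n-1}}{2\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}\prod_{i=1}^n\frac{\Gamma(\nu_i+s)\,\Gamma(N+\mu_i+1-s)}{\Gamma(N_i+\mu_i+1)}\;|z|^{-2s}\,ds .
\end{equation}
By the definition of the Meijer $G$-function, this is \eqref{meijer}.

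\section{Orthogonal polynomials}

The last step is the usual one. For $0\le k\le N-1$, formula \eqref{mellin} gives
\begin{equation}\label{hk}
h_k=\pi^n\prod_{i=1}^n\frac{\Gamma(\nu_i+k+1)\,\Gamma(N+\mu_i-k)}{\Gamma(N_i+\mu_i+1)} .
\end{equation}
Since $\omega$ is radial, the functions $\psi_k(z)=z^k\sqrt{\omega(z)/h_k}$ are orthonormal. So $K$ is the kernel of an orthogonal projection of rank $N$. By Vandermonde's formula, the right side of \eqref{jpdf} equals
$$\frac1{N!}\big|\det\big(\psi_{k-1}(z_j)\big)_{j,k=1}^N\big|^2=\frac1{N!}\det\big(K(z_i,z_j)\big)_{i,j=1}^N .$$
Every such projection kernel satisfies
$$\int_\C\det\big(K(z_i,z_j)\big)_{i,j=1}^{m+1}\,d^2z_{m+1}=(N-m)\det\big(K(z_i,z_j)\big)_{i,j=1}^m ,$$
as one sees by expanding along the last row and column \cite[Chapter 5]{me}. Iterating, we find that \eqref{jpdf} has total mass one and that its correlation functions are
$$\frac{N!}{(N-m)!}\int_{\C^{N-m}}\mathcal P\;d^2z_{m+1}\cdots d^2z_N=\det\big(K(z_i,z_j)\big)_{i,j=1}^m .$$
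This completes the proof of Theorem \ref{main}. \qed

\medskip
When all $\mu_i=0$, formula \eqref{hk} gives $h_0/h_k=\prod_{i=1}^n(-1)^k(1-N)_k/(1+\nu_i)_k$, in terms of the Pochhammer symbol. As $\nu_1=0$, we obtain the hypergeometric form of \cite{bo}:
$$K(z,z')=\frac{\sqrt{\omega(z)\omega(z')}}{h_0}\;
{}_nF_{n-1}\Big(\begin{matrix}1-N,\dots,1-N\\1+\nu_2,\dots,1+\nu_n\end{matrix}\,;\,(-1)^nz\overline{z'}\Big).$$

\section{Asymptotics of correlation functions}

In this section $n$ is fixed, all $\mu_i=0$, and $N\to\infty$. We derive the limits considered in \cite{bo}. The limiting forms are not new; see \cite{ab,arrs,lw} for Ginibre and related products.

\subsection{Bulk limit}

The bulk variable in \cite{bo} is defined by $z=(\xi/\sqrt{nN})^n$. For bounded $\xi$ this is the scale $N^{-n/2}$, on which the limit is that of Proposition \ref{origin}. To obtain the Ginibre kernel, we centre instead at a fixed point $z_0\ne0$.

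Assume that $\nu_i/N\to\lambda_i\in[0,\infty)$ for $i\le n$. Since $\lambda_1=0$, the function
$$\phi(t)=\prod_{i=1}^n\frac{t+\lambda_i}{1-t}$$
is an increasing bijection from $(0,1)$ to $(0,\infty)$. Define $t$ by $\phi(t)=|z_0|^2$, and put
$$\delta=\sqrt{\frac{\phi'(t)}{N\phi(t)}},\qquad z(\xi)=z_0e^{\delta\xi},\qquad
\widehat K(\xi,\eta)=\delta^2|z(\xi)z(\eta)|\,K\big(z(\xi),z(\eta)\big).$$
Thus $\widehat K$ is the kernel in the local coordinate $\xi$.

\begin{proposition}\label{bulk}
Under these assumptions there are real functions $\theta_N$ such that, locally uniformly on $\C^2$,
$$e^{-\ii\theta_N(\xi)}\,\widehat K(\xi,\eta)\,e^{\ii\theta_N(\eta)}\longrightarrow\frac1\pi\,e^{\xi\bar\eta-\frac12|\xi|^2-\frac12|\eta|^2}.$$
In particular, $K(z_0,z_0)/N$ tends to $\rho(z_0)=1/(\pi\phi'(t))$.
\end{proposition}

\begin{proof}
The ratios $q_k=h_{k+1}/h_k=\prod_i\frac{\nu_i+k+1}{N-k-1}$ increase with $k$, and tend to $\phi(\tau)$ when $k/N\to\tau\in(0,1)$. For large $N$, choose $\kappa$ with $q_{\kappa-1}\le|z_0|^2<q_\kappa$. Then $\kappa/N\to t$. The increment $\log(q_k/q_{k-1})$ is always at least $1/N$, and it is equivalent to $\delta^2$ for $k-\kappa=O(\sqrt N)$. Hence the numbers $b_m=|z_0|^{2m}h_\kappa/h_{\kappa+m}$ satisfy $b_m\le e^{-|m|(|m|-1)/(2N)}$, and $b_m\sim e^{-(m\delta)^2/2}$ for bounded $m\delta$. By dominated convergence, locally uniformly in $u\in\C$,
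$$\Sigma_N(u):=\delta\sum_{m=-\kappa}^{N-1-\kappa}b_me^{m\delta u}\longrightarrow\int_\R e^{-x^2/2+xu}\,dx=\sqrt{2\pi}\,e^{u^2/2}.$$

Let $\zeta$ have density $|z|^{2\kappa}\omega(z)/h_\kappa$, and let $g_N$ be the density of $\delta^{-1}\log|\zeta/z_0|^2$. By \eqref{mellin}, $|\zeta|^2$ is distributed as a product of $n$ quotients of independent gamma variables $\gamma_a$, with shapes $a=\nu_i+\kappa+1$ in the numerators and $a=N-\kappa$ in the denominators. All $2n$ shapes are of order $N$, their reciprocals add up to $\delta^2(1+o(1))$, and $\prod_i\frac{\nu_i+\kappa+1}{N-\kappa}=|z_0|^2+O(1/N)$. The density of $\sqrt a\log(\gamma_a/a)$ is
$$\frac{a^{a-1/2}}{\Gamma(a)}\exp\big(\sqrt a\,x-ae^{x/\sqrt a}\big).$$
It is unimodal, and by Stirling's formula it tends uniformly to the standard normal density as $a\to\infty$. Convolution preserves uniform convergence of probability densities, so $g_N(x)\to e^{-x^2/2}/\sqrt{2\pi}$ uniformly.

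Since $g_N(2\re\xi)=\pi\delta\,|z(\xi)|^{2\kappa+2}\omega(z(\xi))/h_\kappa$, formula \eqref{kernel} reads
$$\widehat K(\xi,\eta)=\frac1\pi\,e^{\ii\kappa\delta(\im\xi-\im\eta)}\sqrt{g_N(2\re\xi)\,g_N(2\re\eta)}\;\Sigma_N(\xi+\bar\eta).$$
The limit follows with $\theta_N(\xi)=(\kappa\delta+\re\xi)\im\xi$. The last assertion is the case $\xi=\eta=0$.
\end{proof}

\begin{remark}
The phases cancel in determinants, so the correlation functions tend to those of the Ginibre ensemble. The macroscopic density satisfies $\int_\C|z|^{2s}\rho(z)\,d^2z=\int_0^1\phi(t)^s\,dt$ whenever these integrals converge. If all $\lambda_i=0$, it is
$$\rho(z)=\frac{|z|^{2/n-2}}{\pi n\,(1+|z|^{2/n})^2}.$$
\end{remark}

\subsection{Limit at the origin}

\begin{proposition}\label{origin}
Let $\nu_1,\dots,\nu_n$ be fixed. Locally uniformly for $\xi,\eta\in\C\setminus\{0\}$,
$$\frac1{N^n}K\Big(\frac\xi{N^{n/2}},\frac\eta{N^{n/2}}\Big)\longrightarrow
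\frac{\sqrt{g(\xi)g(\eta)}}{\pi\prod_{i=1}^n\nu_i!}\;{}_0F_{n-1}(-;1+\nu_2,\dots,1+\nu_n;\xi\bar\eta),$$
where $g(\xi)=G^{n,0}_{0,n}\Big(\begin{matrix}-\\\nu_1,\dots,\nu_n\end{matrix}\,\Big|\,|\xi|^2\Big)$.
\end{proposition}

\begin{proof}
By \eqref{barnes} and \eqref{hk},
$$\frac{\omega(\xi N^{-n/2})}{N^nh_0}=\frac1{\pi\prod_i\nu_i!}\cdot\frac1{2\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}
\Big(\frac{N^{s-1}\Gamma(N+1-s)}{\Gamma(N)}\Big)^n\prod_{i=1}^n\Gamma(\nu_i+s)\,|\xi|^{-2s}\,ds .$$
On the contour, the quotient in parentheses has modulus at most $1$ and tends to $1$. So the left side tends to $g(\xi)/(\pi\prod_i\nu_i!)$. Likewise, the coefficients
$$\frac{h_0}{N^{nk}h_k}=\prod_{l=1}^k\Big(1-\frac lN\Big)^n\,\prod_{i=1}^n\frac1{(1+\nu_i)_k},\qquad k<N,$$
are bounded by those of ${}_0F_{n-1}$ and tend to them. Inserting both limits in \eqref{kernel} gives the result.
\end{proof}

\end{document}
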